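# How Sparse Can a Sensing Matrix Be? A Sharp Threshold and a Staircase of Limits for Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Panahi and Hassibi showed that, for a broad class of regularizers, the asymptotic cost of regularized least squares does not depend on the law of an i.i.d. sensing matrix. We determine how far this extends when the law may vary with the dimension $n$, in the proportional regime with Gaussian noise. Suppose that the error is confined to Euclidean norm $O(\sqrt n)$ and amplitude $O(L)$, where $1\le L\le\sqrt n$. Then universality holds for all regularizers, convex or not, if and only if the standardized entries satisfy a Lindeberg condition at level $\sqrt{n/L}$. Without an amplitude restriction this level is $n^{1/4}$, and a sparse sign matrix needs $\gg\sqrt n$ nonzeros per column. Below the threshold we find infinitely many further transitions. For the elastic net, an i.i.d. sub-Gaussian signal with one added spike of order $\sqrt n$, and sign matrices with $n^\alpha$ nonzeros per column, we compute the limiting cost for every $\alpha\in(0,1]$ other than $\frac12,\frac14,\frac16,\dots$. It is a step function of $\alpha$ that jumps at each of these points.

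## 1 Introduction

A standard way to estimate a structured vector $x_0\in\mathbb R^n$ from measurements $y=Ax_0+\nu\in\mathbb R^m$ is to solve

$$\min_x\ \tfrac12\|y-Ax\|_2^2+f(x). \tag{1}$$

Throughout, $m/n\to\gamma\in(0,\infty)$, and $\nu\sim\mathcal N(0,\sigma^2I)$ is independent of $A$. In terms of the error $v=x-x_0$, and after changing the sign of $\nu$, the normalized optimal cost is

$$\Phi_F(A)=\frac1n\inf_v\Big\{\tfrac12\|\nu+Av\|_2^2+F(v)\Big\},\qquad F(v)=f(x_0+v).$$

Let $A$ have i.i.d. entries $Z_{ij}/\sqrt m$ with $\mathbb EZ=0$ and $\mathbb EZ^2=1$, and let $G$ denote the Gaussian case. Panahi and Hassibi [1, Supplement, Theorem 3] proved that $A$ and $G$ give the same limiting cost for a class of smooth, strongly convex regularizers. They assume that $Z$ has six finite moments, of which the odd ones vanish. Their class includes non-separable functions, and it permits a constant fraction of the energy of $v$ to sit on one coordinate. Their experiments suggest that the assumptions on $Z$ are far from necessary.

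To find the true boundary, we let the law of $Z$ depend on $n$. The main example is the *sparse sign matrix of degree $d$*. Its entries equal $\pm1/\sqrt d$ with probability $d/(2m)$ each, and are zero otherwise. Its limiting spectral distribution agrees with the Gaussian one as soon as $d\to\infty$. We show that problem (1) can tell the two matrices apart at far larger degrees.

### 1.1 Previous Work

For Gaussian matrices and convex regularizers, (1) is analyzed in [2]. Korada and Montanari [3] used Lindeberg's method, in the form given by Chatterjee [4], to prove cost universality for the box-constrained LASSO. They also showed that, for CDMA with $\pm1$ signals, sparse and dense matrices agree as the degree tends to infinity. Universality of the elastic net is treated in [5].

Two works are closest to our first theorem. Oymak and Tropp [6] proved universality of the restricted minimum singular value over arbitrary convex subsets of a ball. Their main theorems assume symmetric entries with more than four bounded moments, which covers sparse matrices of constant density. Han and Shen [7] proved cost universality over arbitrary subsets of $[-L,L]^n$. For the square loss, their bound requires bounded sixth moments and $L$ below roughly $n^{1/12}$.

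Dependent and structured matrices are studied in [8, 9, 10]. Recently, Koehler and Sohn [11] treated least squares over convex domains without a delocalization assumption, under regularity conditions on the rows. The information-theoretic price of sparse measurements in support recovery is a related but different question [12].

These universality results give sufficient conditions. The counterexample in [7] uses dependent entries and works by changing the spectrum. To our knowledge, neither the exact condition nor the staircase below has appeared before.

## 2 Main Results

Fix a sequence $1\le L=L_n\le\sqrt n$, and put

$$\mathcal D_R=\{v:\ \|v\|_2\le R\sqrt n,\ \|v\|_\infty\le RL\}.$$

Let $\mathcal F_R$ consist of all functions $F:\mathbb R^n\to(-\infty,\infty]$ that are bounded below, finite somewhere, and infinite outside $\mathcal D_R$. No convexity or continuity is required.

**Theorem 1.** *Let $\sigma\ge0$, and let $Z=Z_n$ have mean zero and variance one. The following are equivalent.*

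*(a) For every $\delta>0$,*
$$\mathbb E\big[Z^2\,\mathbf 1\{Z^2>\delta n/L\}\big]\to0. \tag{2}$$

*(b) For all $R,\varepsilon>0$,*
$$\sup_{F\in\mathcal F_R}\Pr\big(|\Phi_F(A)-\mathbb E\Phi_F(G)|>\varepsilon\big)\to0.$$

*If (a) fails, then (b) already fails for convex constraints given by products of intervals.*

For sparse sign matrices, (2) says exactly that $d/L\to\infty$.

The second result describes what replaces the Gaussian limit. For a scalar convex function $f$ and a law $\xi$, recall the *essential optimization* of [1]:

$$C_f(\gamma,\sigma)=\max_{\beta\ge0}\min_{p>0}\Big\{\frac{\gamma\beta p}{2}+\frac{\gamma\sigma^2\beta}{2p}-\frac{\gamma\beta^2}{2}+\mathbb E\min_w\Big[\frac{\beta w^2}{2p}-\beta\Gamma w+f(X+w)\Big]\Big\}. \tag{3}$$

Here $X\sim\xi$ and $\Gamma\sim\mathcal N(0,1)$ are independent, and we have expanded the square in [1, (4)]. For the functions and laws considered next, $C_f(\gamma,\sigma)$ is the limit in probability of the normalized cost with a Gaussian matrix, the regularizer $\sum_jf(x_j)$, and a signal with i.i.d. entries of law $\xi$ [1, Theorem 3], [2].

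**Theorem 2.** *Let $\sigma>0$. Use the regularizer $\sum_jf(x_j)$ with $f(x)=\lambda x^2/2+f_0(x)$, where $\lambda>0$ and $f_0$ is convex and Lipschitz. Let*
$$x_0=\bar x+s\sqrt m\,e_1,\qquad s\ne0,$$
*where $\bar x$ is independent of $(A,\nu)$ and has i.i.d. entries with a sub-Gaussian law $\xi$. Let $A$ be the sparse sign matrix of degree $d=n^{\alpha+o(1)}$, where $0<\alpha\le1$ and $1/(2\alpha)$ is not an integer. Put $k=\lfloor1/(2\alpha)\rfloor$.*

1. *The optimal cost in (1), divided by $n$, converges in probability to*
$$C^{(k)}=\min_{t_0,\dots,t_k}\Big\{\frac\gamma2\Big[\lambda(t_0+s)^2+\sum_{l=1}^k\Big(\lambda t_l^2+\big(t_{l-1}+\tfrac{t_l}{\sqrt\gamma}\big)^2\Big)\Big]+C_f\Big(\gamma,\sqrt{\sigma^2+t_k^2}\Big)\Big\}. \tag{4}$$
*For a Gaussian matrix the limit is $C^{(0)}$.*

2. *If $f_0$ is not affine, then $C^{(0)}>C^{(1)}>C^{(2)}>\cdots$. If $f_0$ is affine, all these values coincide.*

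Complete proofs are given in the Supplement.

## 3 Remarks and Examples

### 3.1 Evaluating the Staircase

Take the elastic net $f(x)=x^2/2+\lambda_1|x|$, with $\gamma=1$ and $\bar x=0$. As $\lambda_1\to\infty$, we have $C_f(1,\sigma)\to\sigma^2/2$, so (4) becomes a quadratic problem. Its value is $(\sigma^2+a_ks^2)/2$, with the following coefficients.

| $\alpha$ | $(\frac12,1]$ | $(\frac14,\frac12)$ | $(\frac16,\frac14)$ | $(\frac18,\frac16)$ |
|---|---|---|---|---|
| $a_k$ | $1/2$ | $2/5$ | $5/13$ | $13/34$ |

Ridge regression has the same limit in all these ranges.

### 3.2 Unconstrained Problems and Moment Assumptions

Assume (2) with $L=\sqrt n$. Let $F$ be independent of $(A,G,\nu)$, finite at zero, and such that

$$F(v)\ge F(0)+c\|v\|_2^2-C_nn,$$

where $c>0$ is fixed and $C_n$ is bounded in probability. Any point that does better than $v=0$ satisfies $c\|v\|_2^2\le C_nn+\|\nu\|_2^2/2$. We may therefore restrict to a large ball, and Theorem 1 gives $\Phi_F(A)-\Phi_F(G)\to0$ in probability.

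This covers the smooth-regular class of [1]. Cost universality in that class thus holds for every fixed law with mean zero and variance one. It also holds for varying laws with $\mathbb EZ^6=o(n)$.

The exponent in the last condition cannot be increased. Apply Theorem 2 with $f_0(x)=\sqrt{1+x^2}$, $\bar x=0$ and $\alpha$ just below $1/2$. Absorbing the spike into the regularizer gives a smooth-regular function in the sense of [1]. The entries are symmetric, $\mathbb EZ^6=n^{2-2\alpha+o(1)}$, and universality fails.

## 4 Technical Discussion

### 4.1 The Threshold

Consider a sparse sign matrix, and a vector with $n/L^2$ entries of size $L\gg\sqrt d$. It creates residuals of size $L/\sqrt d$ on a small set of rows. Coordinates of size $O(1)$ can change a row by at most $O(\sqrt d)$. If $d\ll L$, they cannot respond to these residuals, whereas with a Gaussian matrix they can.

For sufficiency, we follow [6] in separating a few large coordinates from the rest. We must then treat all choices of the large part at once, although a single choice may enjoy only weak concentration. A martingale that reveals columns in order of decreasing amplitude shows that every choice places enough energy on moderate residuals. For the remaining columns, we adapt the soft-minimum argument of [3] to Laplace transforms. This yields the exponential bounds needed for a union bound.

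### 4.2 The Staircase

In the bipartite graph of $A$, about $d^{2l}$ columns lie at distance $2l$ from the spike. While $d^{2l}\ll n$, the Lipschitz part of the regularizer is negligible on these columns. Each such generation contributes one variable to (4), as in Golub–Kahan bidiagonalization [13]. The last generation has amplitude $\sqrt n/d^k\ll d$. By Theorem 1, it acts on the rest of the problem as additional Gaussian noise.

## 5 Conclusion

For i.i.d. matrices, universality of the cost over all regularizers is governed by one trade-off between the tails of the entries and the amplitude of the error. Beyond it, a single spike separates sparse matrices into infinitely many classes with the same limiting spectrum.

### 5.1 Future Research

We have not computed the limits at the critical degrees $d\asymp n^{1/(2k)}$. Theorem 2 also needs $\lambda>0$, so it makes no claim about the pure LASSO.

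# Supplement

## A Notation and Tools

We write $\|\cdot\|$ for Euclidean and operator norms, and "w.h.p." for "with probability tending to one". We use three published results.

**(T1)** [14, Theorem 1.1] Let an $N\times N$ matrix have i.i.d. centered entries of unit variance, and let $0<\varepsilon\le1/6$. With probability at least $1-7e^{-\varepsilon N/12}$, zeroing some $\varepsilon N\times\varepsilon N$ submatrix leaves norm at most $C\varepsilon^{-1/2}\log(1/\varepsilon)\sqrt N$, where $C$ is absolute.

**(T2)** [15] For a standard Gaussian vector $g$ and a locally Lipschitz function $\varphi$ of polynomial growth,
$$\mathbb Ee^{\varphi(g)-\mathbb E\varphi(g)}\le\mathbb Ee^{\pi^2\|\nabla\varphi(g)\|^2/8}.$$

**(T3)** [16] A sparse sign matrix with $d\ge\log n$ has norm $O(1)$ w.h.p.

We also need two elementary estimates. If an $m\times n$ matrix $M$ has i.i.d. centered entries of variance $a/m$, then

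$$\mathbb E\|M\|_{2\to1}+\mathbb E\|M\|_{\infty\to2}\le C\sqrt{an}. \tag{5}$$

Indeed, symmetrization and contraction give $\mathbb E\sup_{\|v\|\le1}\sum_i|(Mv)_i|\le\sqrt{am}+4\sqrt{an}$. The other bound follows by transposition.

Second, for $h>0$ and $1\le k\le n$, choosing a support and comparing volumes gives

$$\#\{v\in h\mathbb Z^n:\ \|v\|\le R\sqrt n,\ |\operatorname{supp}v|\le k\}\le e^{C_{h,R}\,k\log(en/k)}. \tag{6}$$

## B Proof of Theorem 1

### B.1 Necessity

Suppose that (b) holds, but that for some $\delta$ the expectation in (2) is at least $c>0$ along a subsequence. We work on that subsequence.

**Step 1: Two constraints.** Put $k=\lceil n/(4L^2)\rceil$. Let $\mu$ have $k$ entries equal to $L$, $k$ entries equal to $-L$, and $n'=n-2k\ge n/2-2$ zero entries. Let $F_0$ impose $v=\mu$. Let $F_1$ impose $v=\mu$ on $\operatorname{supp}\mu$ and $|v_j|\le\varepsilon$ elsewhere, where $\varepsilon\le1$. Both belong to $\mathcal F_2$.

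The vector $y=\nu+A\mu$ has i.i.d. symmetric entries. Their variance $r^2$ is bounded above and away from zero. For $j\notin\operatorname{supp}\mu$, set $g_j=(A^Ty)_j$. Expanding the square gives

$$\Phi_{F_0}(A)-\Phi_{F_1}(A)\le\frac\varepsilon n\sum_j|g_j|.$$

For the Gaussian matrix, the choice $v_j=-\varepsilon\operatorname{sign}g_j$ gives

$$\mathbb E\Phi_{F_0}(G)-\mathbb E\Phi_{F_1}(G)\ge\varepsilon\frac{n'}n\,r\sqrt{2/\pi}-C\varepsilon^2-o(1).$$

Since $\varepsilon$ is arbitrary, (b) forces the following bound for the matrix $A$:

$$\mathbb E|g_j|\ge r\sqrt{2/\pi}-o(1). \tag{7}$$

**Step 2: A contradiction.** Let $\psi(x)=x^2/2-1+\cos x$. This function is convex and nonnegative, and $\psi(x)/x^2$ is bounded below outside any neighborhood of zero. For independent symmetric variables $Y_l$,

$$\mathbb E\psi\Big(\sum_lY_l\Big)\ge\sum_l\mathbb E\psi(Y_l),$$

because $1-\prod_l a_l\le\sum_l(1-a_l)$ for $a_l\in[-1,1]$.

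Condition on $A_{1j}$, and pair the positive and negative entries of $\mu$. Let $Z_1,Z_2,Z_3$ be independent copies of $Z$. The last inequality and Jensen's inequality give

$$\Delta(t):=m\,\mathbb E\psi(tA_{1j}y_1)\ge mk\,\mathbb E\psi\Big(\frac{tLZ_1(Z_2-Z_3)}m\Big)\ge mk\,\mathbb E\psi\Big(\frac{tLZ_1Z_2}m\Big).$$

If $Z_1^2,Z_2^2>\delta n/L$, then $|LZ_1Z_2/m|\ge\delta n/m$. Hence $\Delta(t)\ge c_1c^2kL^2/m\ge c_2>0$ for $t\in[1,2]$.

Since $g_j$ is a sum of $m$ i.i.d. symmetric terms,

$$\mathbb E\cos(tg_j)=\Big(1-\frac{t^2r^2/2-\Delta(t)}m\Big)^m=e^{-t^2r^2/2+\Delta(t)}+o(1).$$

Insert this into
$$\mathbb E|g_j|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos tg_j}{t^2}\,dt.$$
The integrand is dominated by $C\min(1,t^{-2})$, and $\Delta\ge0$ everywhere. Thus $\mathbb E|g_j|\le r\sqrt{2/\pi}-c_3+o(1)$ for some $c_3>0$, contradicting (7). ∎

### B.2 Preparations for Sufficiency

Assume (2). Choose $\delta_n\to0$, with $\delta_n\ge1/\log n$, so slowly that $\mathbb E[Z^2\mathbf 1\{|Z|>B\}]\to0$ for $B=\delta_n\sqrt{n/L}$. Set $b=3B/\sqrt m$ and $T=\sqrt{L/\delta_n}$. Then $B\to\infty$, and

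$$bT\to0,\qquad Lb^2\to0,\qquad 1+Lb=o(T),\qquad T^2=o(n). \tag{8}$$

Let $Z''=Z$ if $|Z|>B$, and let $Z''=\mathbb E[Z\mid|Z|\le B]$ otherwise. Put $Z'=Z-Z''$, and write $A=A'+A''$ accordingly. Both parts are centered, and $\mathbb E(Z'')^2\to0$.

Given $A''$, the entries of $A'$ are independent, centered and bounded by $b$. Their conditional variance is zero where $|Z_{ij}|>B$, and $(1+o(1))/m$ elsewhere.

Let $\tilde A$ be $A'$ rescaled to have entry variance $1/m$. For large $n$ its entries are also bounded by $b$. The entries of $A-\tilde A$ have variance $o(1/m)$.

**Lemma 1.** *Given $R,h,\eta>0$, there is $\kappa>0$ such that the following holds w.h.p. For every $\mu\in h\mathbb Z^n\cap\mathcal D_R$ with at most $\kappa n$ nonzero entries, the vector $y=\nu+A\mu$ satisfies*

$$\sum_iy_i^2\,\mathbf 1\{|y_i|\le\pi T\}\ge m\sigma^2+\|\mu\|^2-\eta n. \tag{9}$$

*Proof.* **Step 1: Removing the tails.** Fix a small $\varepsilon>0$. Embed $A''$ in a square matrix and apply (T1). W.h.p. there is a set $J$ of at most $\varepsilon m$ rows, chosen as a function of $A''$, whose deletion leaves $A''$ with norm $o(1)$. By Hoeffding's inequality, w.h.p. each column has at most $\varepsilon m$ entries with $|Z_{ij}|>B$. We condition on $A''$ and $\nu$, and discard the rows in $J$.

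Define
$$\rho(x)=T^2\sin^2(x/T)\,\mathbf 1\{|x|\le\pi T\},\qquad V(y)=\sum_{i\notin J}\rho(y_i).$$
The left side of (9) is at least $V(y)$, and $\sqrt V$ is 1-Lipschitz. It therefore suffices to bound $V(\nu+A'\mu)$ from below. Note that $|\rho'|\le T$, that $(\rho')^2\le4\rho$, and that $\rho'$ is 2-Lipschitz. Also, $\rho''\ge2(1-\varepsilon)$ on $[-\varepsilon T,\varepsilon T]$.

**Step 2: Revealing the columns.** List the nonzero entries $z_1,\dots,z_k$ of $\mu$ by decreasing modulus, breaking ties by index. Let $c^1,\dots,c^k$ be the corresponding columns of $A'$. Put
$$y^l=\nu+\sum_{j\le l}z_jc^j,\qquad V_l=V(y^l),\qquad \Lambda_l=1+\sqrt{V_{l-1}/m}.$$
At step $l$, let $\chi_i=1-\varepsilon$ if $|y_i^{l-1}|\le\varepsilon T/2$, and let $\chi_i=-1$ otherwise. Since $|z_lc_i^l|\le RLb=o(T)$, Taylor's theorem gives

$$V_l-V_{l-1}\ge z_l\sum_i\rho'(y_i^{l-1})c_i^l+z_l^2\sum_i\chi_i(c_i^l)^2.$$

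Define $D_l=\max(0,P_l,Q_l)$, where

$$P_l=-\frac{\operatorname{sign}z_l}{\Lambda_l}\sum_i\rho'(y_i^{l-1})c_i^l,\qquad Q_l=-|z_l|\sum_i\chi_i\big[(c_i^l)^2-\mathbb E(c_i^l)^2\big]-\varepsilon|z_l|.$$

By (5), $\|y^l\|_1=O_P(n)$ uniformly in $\mu$ and $l$. Since $T\to\infty$, only $o_P(n)$ of the $\chi_i$ are negative. Hence w.h.p. $\sum_i\chi_i\mathbb E(c_i^l)^2\ge1-4\varepsilon$ for all $\mu$ and $l$, and

$$V_l-V_{l-1}\ge(1-5\varepsilon)z_l^2-2|z_l|\Lambda_lD_l. \tag{10}$$

**Step 3: A uniform bound on the losses.** Given the earlier columns, $P_l$ and $Q_l+\varepsilon|z_l|$ are sums of independent centered terms. By (8), these terms are bounded by one. The two variances are at most $8$ and $2z_l^2b^2\le\varepsilon|z_l|$, respectively. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$\mathbb E[e^{D_l}\mid c^1,\dots,c^{l-1}]\le2+e^8\le e^9.$$

Apply Markov's inequality and (6), with $C'=C_{h,R}+10$. Outside an event of probability at most $\sum_{k\le n}(k/en)^k=o(1)$, every grid vector in $\mathcal D_R$ with $k$ nonzero entries satisfies

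$$\sum_{l\le k}D_l\le C'k\log(en/k)\le C'\sum_{l\le k}\log(en/l).$$

An initial segment of $\mu$ is again such a vector, so this bound holds for all partial sums. Summation by parts and Cauchy–Schwarz now give

$$\sum_l|z_l|D_l\le C'R\sqrt n\Big(\sum_{l\le\kappa n}\log^2(en/l)\Big)^{1/2}\le\varepsilon n,$$

provided $\kappa$ is small enough.

Let $V^*=\max_lV_l$. Summing (10), once from the maximizing index and once from zero, we obtain

$$V_k\ge\max\big\{V^*,\ V_0+(1-5\varepsilon)\|\mu\|^2\big\}-2\varepsilon n\big(1+\sqrt{V^*/m}\big).$$

If $V_k\ge m\sigma^2+R^2n$, we are done. Otherwise this inequality gives $V^*\le Cn$, and then $V_k\ge V_0+\|\mu\|^2-C\varepsilon n$, with $C$ independent of $\varepsilon$. Finally, $V_0\ge(1-\varepsilon)m\sigma^2-o_P(n)$, because $J$ is independent of $\nu$. Take $\varepsilon$ small in terms of $\eta$. ∎

For the next two lemmas, fix $R,h,K$. Let $W\subset h\mathbb Z^n$ be a nonempty set on which $\|w\|\le R\sqrt n$ and $\|w\|_\infty\le K$. For $H:W\to\mathbb R$, define

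$$\Psi(y,M)=\min_{w\in W}\Big\{\tfrac12\|y+Mw\|^2+H(w)\Big\}.$$

If $y$ has $m'\le m$ entries, we use $m'$ rows of the matrix. All estimates are uniform in $W$, $H$ and $y$.

**Lemma 2.** *Let $y$ be deterministic, with $\|y\|_\infty\le\pi T$ and $\sum_i(1+|y_i|)^3=O(nT)$. For every fixed $\omega>0$,*

$$\mathbb E\Psi(y,\tilde A)=\mathbb E\Psi(y,G)+o(n),\qquad\log\mathbb Ee^{-\omega\Psi(y,\tilde A)}=\log\mathbb Ee^{-\omega\Psi(y,G)}+o(n).$$

*Proof.* Fix $\beta\ge\omega$ and put $\theta=\omega/\beta$. Write $u=y+Mw$ and
$$\Xi=\sum_{w\in W}e^{-\beta(\|u\|^2/2+H(w))},$$
and let $\langle\cdot\rangle$ be the corresponding Gibbs average. By (6), $|\Psi+\beta^{-1}\log\Xi|\le C_{h,R}\,n/\beta$. It thus suffices to compare $\mathbb E\log\Xi$ and $\log\mathbb E\Xi^\theta$ for the two matrices, and then let $\beta\to\infty$.

We exchange the entries one at a time. Take an intermediate matrix $M$, and freeze its $(i,j)$ entry at $x$. Since $|w_j|\le K$, differentiation gives, for $p=1,2,3$,

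$$|\partial_x^p\log\Xi|\le C\langle(1+|u_i|)^p\rangle,\qquad|\partial_x^p\Xi^\theta|\le C\,\Xi^\theta\langle(1+|u_i|)^p\rangle. \tag{11}$$

Let $\Xi_0$ and $\langle\cdot\rangle_0$ refer to the system without row $i$.

**Step 1: The mean.** The weight $e^{-\beta u_i^2/2}$ decreases in $|u_i|$. As in [3], Chebyshev's association inequality gives

$$\mathbb E\langle(1+|u_i|)^3\rangle\le\mathbb E\langle(1+|u_i|)^3\rangle_0\le C(1+|y_i|+|x|)^3.$$

The last step uses the bounded fourth moment of $\sum_{l\ne j}M_{il}w_l$. The two entry laws have the same first two moments. By Taylor's theorem, one exchange changes $\mathbb E\log\Xi$ by at most $C(1+|y_i|)^3b/m$. The total change is $O(nTb)=o(n)$.

**Step 2: The Laplace transform.** Write $\Xi=\Xi_0U$, where $U=\langle e^{-\beta u_i^2/2}\rangle_0$. Let $\mathbb E_i$ average over the free entries of row $i$. For every $w$,
$$\mathbb E_iu_i^2\le q:=(|y_i|+K|x|)^2+R^2n/m.$$
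Jensen's inequality therefore gives $\mathbb E_iU^\theta\ge e^{-\omega q/2}$.

For $a>0$, put $U_a=\langle e^{-\beta u_i^2/2}\mathbf 1\{u_i^2>a\}\rangle_0\le U$. Then

$$U^\theta\langle\mathbf 1\{u_i^2>a\}\rangle=U^{\theta-1}U_a\le U_a^\theta\le e^{-\omega a/2}.$$

Consequently,

$$\mathbb E\big[\Xi^\theta\langle\mathbf 1\{u_i^2>a\}\rangle\big]\le\min\{1,e^{-\omega(a-q)/2}\}\,\mathbb E\Xi^\theta.$$

Integrate this tail bound and use (11). The function $\varphi(x)=\mathbb E\Xi^\theta$ then satisfies

$$|\varphi^{(p)}(x)|\le C(1+|y_i|+|x|)^p\varphi(x),\qquad p=1,2,3.$$

The case $p=1$ shows that $|\log(\varphi(x)/\varphi(0))|\le C|x|(1+|y_i|+|x|)$. Recall that $|y_i|\le\pi T$, $bT\to0$ and $m^{-1/2}\le b$. For either entry law, it follows that $\mathbb E\varphi(M_{ij})\ge\varphi(0)/2$ and

$$\mathbb E\varphi(M_{ij})=\varphi(0)+\frac{\varphi''(0)}{2m}+O\big(\varphi(0)(1+|y_i|)^3b/m\big).$$

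One exchange thus changes $\log\mathbb E\Xi^\theta$ by $O((1+|y_i|)^3b/m)$. These changes again sum to $o(n)$. ∎

By rotation invariance, we may define $e(r)=\mathbb E\Psi(y,G)$ for any $y\in\mathbb R^m$ of norm $r$.

**Lemma 3.** *Let $0\le r,r'\le C_0\sqrt n$. There are constants $C,\omega_0>0$, depending only on $R,\gamma,C_0$, such that $|e(r)-e(r')|\le C\sqrt n|r-r'|$. Moreover, if $y\in\mathbb R^{m'}$, $m'=m-o(n)$, $\|y\|\ge r$ and $0<\omega\le\omega_0$, then*

$$\log\mathbb Ee^{-\omega\Psi(y,G)}\le-\omega e(r)+C\omega^2n+o(n).$$

*Proof.* For responses of norm at most $C_0\sqrt n$, all residuals have norm at most $(C_0+R\|G\|)\sqrt n$. This gives the first claim.

For the second, rotate $y$ to $(r,0,\dots,0,\sqrt{\|y\|^2-r^2})$ and delete the last row. The new minimum $\Psi'$ is no larger than before. Append $m-m'+1$ independent rows with zero response, and evaluate at the minimizer of $\Psi'$. This shows that $e(r)\le\mathbb E\Psi'+o(n)$.

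As a function of the underlying standard normal variables, $\Psi'$ satisfies $\|\nabla\Psi'\|^2\le Cn(1+\|G\|^2)$. Gaussian concentration gives $\mathbb Ee^{cn\|G\|^2}\le e^{Cn}$ for some $c>0$. By (T2) and Jensen's inequality, $\mathbb Ee^{-\omega(\Psi'-\mathbb E\Psi')}\le e^{C\omega^2n}$ for small $\omega$. ∎

### B.3 Sufficiency

Normalize $F$ so that $\inf F=0$. Fix small $h,\eta>0$. Choose $K$ so large that $R^2/K^2\le\kappa$, with $\kappa$ from Lemma 1, and that the bound (6) for $k=R^2n/K^2$ is at most $e^{\eta n/2}$.

**Step 1: Discretization.** Round each coordinate toward zero to $h\mathbb Z$. Let $F_h$ be the infimum of $F$ over each rounding cell. Write each grid point with finite $F_h$ as $\mu+w$, where $\mu$ retains the entries of modulus greater than $K$. There are at most $e^{\eta n/2}$ possible vectors $\mu$.

For each $\mu$, let $\Psi_\mu$ and $e_\mu$ be the functions defined above, with $W$ the set of possible $w$ and $H(w)=F_h(\mu+w)$. Put

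$$\Theta=\min_\mu\Psi_\mu(\nu+A\mu,\tilde A),\qquad r_\mu^2=m\sigma^2+\|\mu\|^2,\qquad e^*=\min_\mu e_\mu(r_\mu).$$

The number $e^*\in[0,Cn]$ is deterministic and does not depend on the law of $Z$. For $a\ge0$, the map $u\mapsto(\|u\|^2/2+a)^{1/2}$ is 1-Lipschitz. Hence

$$\big|\sqrt{n\Phi_F(A)}-\sqrt\Theta\big|\le h\|A\|_{\infty\to2}+K\|A-\tilde A\|_{\infty\to2}. \tag{12}$$

Each $w$ vanishes on $\operatorname{supp}\mu$. The columns of $\tilde A$ that enter $\Psi_\mu$ are therefore independent of $y=\nu+A\mu$.

**Step 2: The lower bound.** Call $y$ *good* if it satisfies (9) and $\|y\|_1\le nT^{1/6}$. By Lemma 1 and (5), w.h.p. $y$ is good for every $\mu$.

Fix $\mu$ and condition on a good $y$. Choose a minimal set of rows with $|y_i|\le\pi T$ whose energy $\sum y_i^2$ is at least $r_\mu^2-\eta n$. Its energy is at most $r_\mu^2+\pi^2T^2=O(n)$. Keep these rows, together with all rows having $|y_i|\le T^{1/3}$.

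This deletes at most $nT^{-1/6}=o(n)$ rows, and can only decrease $\Psi_\mu$. The remaining vector meets the hypotheses of Lemma 2. Apply Lemmas 2 and 3 with $r^2=(r_\mu^2-\eta n)_+$ and $\omega=\sqrt\eta$. Markov's inequality gives

$$\Pr\big(y\text{ is good},\ \Psi_\mu(y,\tilde A)\le e_\mu(r_\mu)-C_1\sqrt\eta\,n\big)\le e^{-\eta n+o(n)},$$

where $C_1$ depends only on $R,\gamma,\sigma$. A union bound yields $\Theta\ge e^*-C_1\sqrt\eta\,n$ w.h.p.

**Step 3: The upper bound.** Take a $\mu$ that attains $e^*$. Write $y_i=a_i+a_i'$, where $a=\nu+\tilde A\mu$. Then
$$\mathbb Ea_i^4\le C(1+L^2b^2)=o(T^2),\qquad \mathbb E(a_i')^2=o(1).$$
It follows that

$$\mathbb E\big[y_i^2\mathbf 1\{|y_i|>T\}\big]\le16\,\mathbb Ea_i^4/T^2+4\,\mathbb E(a_i')^2\to0.$$

Let $y_i^\circ=y_i\mathbf 1\{|y_i|\le T\}$, so that $\|y-y^\circ\|=o_P(\sqrt n)$. Since $\operatorname{Var}\|y^\circ\|^2\le CnT^2=o(n^2)$, we also have $\|y^\circ\|^2=r_\mu^2+o_P(n)$.

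Condition on such a $y^\circ$. By Lemmas 2 and 3, the nonnegative variable $\Psi_\mu(y^\circ,\tilde A)$ has mean $e^*+o(n)$. The same lemmas show that, for each $\varepsilon>0$, it is w.h.p. at least $e^*-\varepsilon n$. Hence it equals $e^*+o_P(n)$. The Lipschitz property used in (12) now gives $\Theta\le e^*+o_P(n)$.

**Step 4: Conclusion.** Combining Steps 2 and 3 with (12) and (5), we obtain

$$\limsup_n\sup_F\Pr\Big(\big|\sqrt{\Phi_F(A)}-\sqrt{e^*/n}\big|>C(\sqrt h+\eta^{1/4})\Big)\le C\sqrt h.$$

The Gaussian law satisfies (2), so the same bound holds for $G$, with the same $e^*$. Moreover, $\Phi_F(G)$ is bounded in $L^2$ uniformly in $F$. Letting $h,\eta\to0$ proves (b). ∎

## C Proof of Theorem 2

### C.1 Errors of Moderate Amplitude

**Lemma 4.** *Take $A,f,\bar x,\sigma$ as in Theorem 2. Let $\mu$ be deterministic and supported on a set $S$ of size $o(n)$. Suppose that $\|\mu\|^2=t^2m$ and $\|\mu\|_\infty\le dn^{-\varepsilon}$, for fixed $t$ and $\varepsilon>0$. Then, in probability,*

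$$\frac1n\min_{w:\,w_S=0}\Big\{\tfrac12\|\nu+A\mu+Aw\|^2+\sum_{j\notin S}f(\bar x_j+w_j)\Big\}\to C_f\big(\gamma,\sqrt{\sigma^2+t^2}\big).$$

*Proof.* For $G$, the vector $\nu+G\mu$ is Gaussian noise of variance $\sigma^2+t^2$, independent of the other columns. The claim for $G$ is thus the result recalled after (3).

We may assume $\varepsilon<\alpha$. Put $L=\min(\sqrt n,dn^{-\varepsilon})$, so that (2) holds, and impose the constraint $\|w\|_\infty\le L$. By comparison with $w=0$ and strong convexity, w.h.p. the minimizer $\hat w$ and its residual have norm $O(\sqrt n)$. On the same event, this remains true after deleting any row and fixing any coordinate at zero. Theorem 1, applied conditionally on $\bar x$, shows that the constrained cost is universal. It remains to prove that the constraint is inactive.

Let $a$ be a row or column of $A$ or $G$, and let $v$ be independent of $a$. By Bernstein's inequality or the Gaussian tail bound, with probability at least $1-n^{-3}$,

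$$|a^Tv|\le C\log n\,\big(\|v\|/\sqrt m+\|v\|_\infty/\sqrt d\big). \tag{13}$$

Let $u^{(j)}$ be the optimal residual when $w_j$ is fixed at zero. Let $w^{(i,j)}$ be the minimizer when row $i$ is also deleted. Adding a term to an objective cannot increase the value of that term at the minimizer. Therefore
$$|u_i^{(j)}|\le\big|\nu_i+\big(A(\mu+w^{(i,j)})\big)_i\big|.$$
By (13) and a union bound, w.h.p.

$$\max_j\|u^{(j)}\|_\infty\le C\log n\,(1+L/\sqrt d).$$

Now minimize over all coordinates except $w_j$. The result is a $\lambda$-strongly convex function of $w_j$. Its subdifferential at zero is $c_j^Tu^{(j)}+\partial f(\bar x_j)$, where $c_j$ is column $j$. Hence

$$\lambda|\hat w_j|\le|c_j^Tu^{(j)}|+\lambda|\bar x_j|+\operatorname{Lip}(f_0).$$

Since $u^{(j)}$ is independent of $c_j$, (13) gives $\|\hat w\|_\infty\le C(1+L/d)\log^2n<L$ w.h.p. By convexity, $\hat w$ is also the unconstrained minimizer. ∎

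### C.2 Part 1: The Limit

In this subsection, $\approx$ means equality up to a vector of norm $o_P(1)$. Recall that $2k\alpha<1<2(k+1)\alpha$.

**Step 1: Exploration.** Join row $i$ to column $j$ if $A_{ij}\ne0$. Let $S_l$ be the set of columns at distance $2l$ from column 1. Let $H_l$ be the set of rows at distance $2l-1$. Put $S=S_0\cup\dots\cup S_k$ and $H=H_1\cup\dots\cup H_k$.

Breadth-first search reveals the columns in $S\setminus S_k$ and the rows in $H$. These columns vanish outside $H$, and these rows vanish outside $S$. Given the exploration, the entries of $A_{H^c,\,S_k\cup S^c}$ are still i.i.d. with their original law.

We claim that w.h.p. $|S_l|=n^{2l\alpha+o(1)}$ and $|H_l|=n^{(2l-1)\alpha+o(1)}$. We also claim that there are unit vectors $q_l$ on $S_l$ and $p_l$ on $H_l$, each with entries of equal modulus, such that $q_0=e_1$ and, for $1\le l\le k$,

$$\begin{aligned}A_{H_l,S_{l-1}}q_{l-1}&\approx p_l,&A_{H_l,S_{l-1}}^Tp_l&\approx q_{l-1},\\A_{H_l,S_l}q_l&\approx p_l/\sqrt\gamma,&A_{H_l,S_l}^Tp_l&\approx q_l/\sqrt\gamma.\end{aligned} \tag{14}$$

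Suppose that $q=q_{l-1}$ has been constructed on $N$ columns, with $Nd=o(n)$. Let $M$ be the block between these columns and the $m'=m-o(m)$ unexplored rows. It has $(1+o_P(1))Nd$ nonzero rows, and these form $H_l$. Rows with two or more nonzero entries contain only $o(Nd)$ nonzero entries in expectation.

A row with exactly one nonzero entry contributes $\pm(Nd)^{-1/2}$ to $Mq$. Since the signs are independent, the remaining rows carry expected energy $o(1)$. Thus
$$Mq\approx p_l:=\operatorname{sign}(Mq)/\sqrt{|H_l|}\quad\text{on }H_l,$$
with the convention $\operatorname{sign}0=1$. A second-moment calculation gives

$$\mathbb E\|M^TMq-q\|^2\le N/m+1/d+(1-m'/m)^2\to0.$$

Together with (T3), this yields $M^Tp_l\approx q$.

The step from $H_l$ to $S_l$ is the same argument for the transposed block. There are now $(1+o(1))m/\gamma$ unexplored vertices, so the image of $p_l$ has squared norm $1/\gamma+o_P(1)$. This proves the claims.

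**Step 2: A simpler objective.** Both $S$ and $H$ have size $o(n)$, so $\|\nu_H\|$ and $\|\bar x_S\|$ are $o_P(\sqrt n)$. For $\|v\|=O(\sqrt n)$, the terms involving $f_0$ on $S$ total $O(\sqrt{n|S|})=o(n)$.

Put $M=A_{H^c,S_k}$, $A^\circ=A_{H^c,S^c}$ and $w=v_{S^c}$. On such balls, the objective differs by $o_P(n)$ from

$$\mathcal J(v)=\tfrac12\|A_{H,S}v_S\|^2+\tfrac\lambda2\|v_S+s\sqrt m\,e_1\|^2+\tfrac12\|\nu_{H^c}+Mv_{S_k}+A^\circ w\|^2+\sum_{j\notin S}f(\bar x_j+w_j).$$

By comparison with $v=0$, both objectives have minimizers of norm $O(\sqrt n)$ w.h.p. Their minima therefore differ by $o_P(n)$.

**Step 3: One variable per generation.** Let $\tilde v$ minimize $\mathcal J$ subject to $v_S\in E:=\operatorname{span}(q_0,\dots,q_k)$. Let $\tilde u$ be its residual on $H^c$. Both have norm $O(\sqrt n)$ w.h.p.

Let $P$ be the projection onto $E^\perp$ within $\mathbb R^S$. By constrained optimality, $\mathcal J$ has at $\tilde v$ the subgradient

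$$g=PA_{H,S}^TA_{H,S}\tilde v_S+PM^T\tilde u,$$

extended by zero outside $S$. The first term has norm $o_P(\sqrt n)$, by (14) and (T3).

For the second term, note that $\tilde u$ depends on $M$ only through $Mq_k$. Condition on $Mq_k$, on the number $N_i$ of nonzero entries in each row of $M$, and on everything outside $M$. The rows $M_i$ remain independent. Within each row, the variables $M_{ij}\operatorname{sign}(q_{k,j})$ are exchangeable. Hence $PM_i^T$ has conditional mean zero, and

$$\mathbb E\big[\|PM^T\tilde u\|^2\,\big|\,\cdot\,\big]\le\|\tilde u\|^2\max_iN_i/d.$$

By Chernoff's inequality, w.h.p. $\max_iN_i\le2|S_k|d/m+C\log n=o(d)$. Thus $\|g\|=o_P(\sqrt n)$. Strong convexity gives

$$0\le\mathcal J(\tilde v)-\min\mathcal J\le\|g\|^2/(2\lambda)=o_P(n).$$

**Step 4: The last generation.** Write $v_S=\sqrt m\sum_lt_lq_l$. By (14), the first two terms of $\mathcal J/n$ converge to the quadratic part of (4), locally uniformly in $t$.

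The vector $\sqrt m\,t_kq_k$ has amplitude at most $n^{1/2-k\alpha+o(1)}$. Since $1/2<(k+1)\alpha$, this is at most $dn^{-\varepsilon}$ for some $\varepsilon>0$. We apply Lemma 4 to $(M,A^\circ)$, conditionally on the exploration. Losing $o(n)$ rows changes the normalization by a factor $1+o(1)$, which is negligible by (T3).

It follows that the minimum over $w$ of the last two terms of $\mathcal J/n$ converges to $C_f(\gamma,\sqrt{\sigma^2+t_k^2})$ for each $t_k$. This minimum is convex in $t_k$, so the convergence is locally uniform in probability. The minimizing $t$ is bounded w.h.p., and (4) follows.

For a Gaussian matrix, fixing $v_1=t_0\sqrt m$ gives (4) with $k=0$ in the same way. ∎

### C.3 Part 2: Every Step Is Strict

**Step 1: Dependence on the noise level.** The objective in (3) is strongly concave in $\beta$. For $\beta>0$, it is strictly convex in $p$ and diverges as $p\to0$ or $p\to\infty$. Its minimum over $p$ equals $\min f$ at $\beta=0$, and is at least $\min f+\gamma\sigma\beta-O(\beta^2)$ for small $\beta$. Hence (3) has a unique solution $(p,\beta)$, and both coordinates are positive.

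Put $\theta=\beta/p$. By the envelope theorem, $C_f$ is differentiable in $\sigma^2$, with derivative $\gamma\theta/2$.

The inner minimizer in (3) is $W=\hat x(X+p\Gamma)-X$, where $\hat x(y)$ minimizes $\theta(x-y)^2/2+f(x)$. Stationarity in $p$ and $\beta$ gives

$$p^2=\sigma^2+\mathbb EW^2/\gamma,\qquad\gamma(p-\beta)=\mathbb E[\Gamma W].$$

By Gaussian integration by parts,

$$1-\theta=\frac1\gamma\,\mathbb E\,\hat x'(X+p\Gamma)\le\frac{\theta}{\gamma(\theta+\lambda)}. \tag{15}$$

Indeed, $\hat x'\le\theta/(\theta+\lambda)$, with equality almost everywhere if and only if $f_0$ is affine. Since $X+p\Gamma$ has a positive density, (15) is strict unless $f_0$ is affine.

Let $\theta_*\in(0,1)$ be the unique positive solution of $1-\theta=\theta/(\gamma(\theta+\lambda))$. Define the even, differentiable function $\phi$ by

$$\frac2\gamma\,C_f\big(\gamma,\sqrt{\sigma^2+t^2}\big)=\theta_*t^2+\phi(t).$$

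If $f_0$ is not affine, then $\theta>\theta_*$ at every noise level, so $\phi$ is strictly increasing in $|t|$. If $f_0$ is affine, then $\phi$ is constant.

**Step 2: Adding a generation.** The equation for $\theta_*$ is equivalent to the identity

$$\min_u\big\{(\lambda+\theta_*)u^2+(t+u/\sqrt\gamma)^2\big\}=\theta_*t^2. \tag{16}$$

The minimizer is $u=-\zeta t$ for a constant $\zeta>0$. By (16), $(\lambda+\theta_*)\zeta^2\le\theta_*$, so $\zeta<1$. If $f_0$ is affine, (16) gives $C^{(k+1)}=C^{(k)}$ at once.

Otherwise, let $(t_0,\dots,t_k)$ minimize (4). We claim that $t_k\ne0$. If $t_k=0$, then, since $\phi'(0)=0$, stationarity in $t_k,\dots,t_1$ successively forces $t_{k-1}=\dots=t_0=0$. Stationarity in $t_0$ then gives $s=0$, a contradiction.

Append $t_{k+1}=-\zeta t_k$ to this minimizer. By (16),

$$C^{(k+1)}-C^{(k)}\le\frac\gamma2\big[\phi(\zeta t_k)-\phi(t_k)\big]<0.\qquad∎$$
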